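\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Ee}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\cX}{\mathcal X}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of the Distribution-Free Risk Certificate for
Collective Tube Model Predictive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Collective tube MPC (CT-MPC) derives its probabilistic guarantees from one
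theorem. Suppose that a tube is fitted to $N$ i.i.d.\ error trajectories by a
rule satisfying boundary equivalence and projectivity, and let $1\le s\le N$.
The escape risk has the law $\mathrm{Beta}(s,N-s+1)$ if the boundary always has
$s$ elements, and is stochastically dominated by this law if the boundary always
has at most $s$ elements. The existing proof of the second statement constructs
another rule on randomly marked data, verifies the boundary axioms for it, and
applies the first statement. This paper proves both statements, under the same
hypotheses, by one moment calculation. We multiply the coverage of the tube by a
uniform order statistic, selected by the observed boundary size, and show that
the product has an exact beta law. The factor equals one when the boundary has
$s$ elements and never exceeds one, which gives the two statements. The proof
uses two elementary counts and the Weierstrass approximation theorem. It also
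gives an exact formula for the slack in the tail bound.
\end{abstract}

\begin{IEEEkeywords}
Tube MPC, stochastic MPC, distribution-free certification, scenario
optimization, order statistics, method of moments.
\end{IEEEkeywords}

\section{Introduction}

Tube-based model predictive control (MPC) plans a nominal trajectory under
constraints that are tightened to leave room for prediction errors, see, e.g.,
\cite{Chisci2001,Mayne2005}. In the collective tube MPC (CT-MPC) of Calafiore
\cite{CTMPC}, the set of tolerated error trajectories is fitted offline to data.
The probabilities of a constraint violation and of a loss of feasibility are
then controlled by the risk that a new error trajectory falls outside this set.

The subject of this paper is the theorem that bounds this risk, called the
\emph{collective tube risk certificate} in \cite{CTMPC}. It concerns calibration
rules in which a subset of the sample, the boundary, is responsible for the
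tube. Part~(i) gives an exact beta law when the boundary size is fixed.
Part~(ii) gives the corresponding tail inequality when the size is only bounded.
The latter case arises for tubes with several thresholds, since one trajectory
may determine more than one of them. In \cite{CTMPC}, part~(i) is proved by
moments, while part~(ii) is outlined and its technical details are
omitted.\footnote{We follow the version of \cite{CTMPC} that contains this
outline. Another version states the same theorem and defers the proof to an
appendix. Our comparison of proofs does not cover that appendix.}

Both parts have a long history. For a scalar threshold, the beta law is Wilks'
tolerance limit \cite{Wilks1941}. Campi and Garatti \cite{CG2008} proved it for
fully supported convex scenario programs by solving a moment problem, and
obtained the inequality for other convex programs by a geometric reduction to
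the fully supported case. Calafiore \cite{RCP2010} performed the reduction by
padding the support set, a device related to the regularization of LP-type
problems in \cite{GW2001}. For nondegenerate convex programs, the inequality
also follows from the wait-and-judge theory \cite{WJ2018}, through the dual of a
generalized moment problem.

The closest work is \cite{Exact2026}, which uses the same boundary axioms as
\cite{CTMPC}. Its Theorem~4.1 computes the moments of the coverage at each
observed boundary size. Its Corollary~4.6 is part~(ii), proved in a separate
appendix by padding. Every observation receives a random mark, the boundary is
enlarged by means of the marks, the acceptance set is reduced, and the new rule
is shown to satisfy the axioms with a fixed size. The later paper
\cite{Found2026} also refers to this proof for the inequality.

Our argument keeps the moment method of \cite{CG2008}, and its first count is a
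summed form of \cite[Thm.~4.1]{Exact2026}; equations of the same kind appear in
\cite{WJ2018}. Auxiliary uniform variables are also used in padding. The new
step is to recognize the weight in that count, up to a normalization, as a
moment of a random variable in $[0,1]$. The bounded-size case can then be
computed directly, and no reduction to the fixed-size case is needed.

\vspace{.1cm}
\noindent
The paper makes two contributions, both for i.i.d.\ calibration data and under
the boundary axioms of \cite{CTMPC}:
\begin{enumerate}
\item We prove parts (i) and (ii) together, in about the space previously taken
by part~(i) alone. No auxiliary calibrator, duality argument, or result of
scenario theory is used.
\item We deduce an exact expression for the slack in part~(ii), and a necessary
and sufficient condition for equality.
\end{enumerate}

\vspace{.1cm}
The simplification concerns the statistical theorem. For completeness we also
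derive the safety and feasibility guarantees that rest on it, but that
derivation is the usual shift argument and we claim no novelty for it.

Section~\ref{sec:problem} fixes the system and the sampling model.
Section~\ref{sec:tubes} states and proves the certificate, and
Section~\ref{sec:rf} applies it to the controller. Section~\ref{sec:compare}
compares the proof with padding and computes the slack.
Section~\ref{sec:conclusion} concludes.

\section{Problem Setup}\label{sec:problem}

\subsection{System and prediction errors}
The plant is $x_{k+1}=Ax_k+Bu_k+w_k$, with constraints $x_k\in\cX\subseteq\R^d$
and $u_k\in\cU$. Fix a gain $K$ and a horizon $H\ge1$, and put $A_K:=A+BK$. A
plan made at time $k$ is a sequence $(z_t,v_t)$ with
\begin{equation}
  z_0=x_k,\qquad z_{t+1}=Az_t+Bv_t,\quad 0\le t<H.
  \label{eq:plan}
\end{equation}
If the plan is followed with the inputs $v_t+Ke_t$, the state after $t$ steps is
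$z_t+e_t$, where
\[
  e_0=0,\qquad e_{t+1}=A_Ke_t+w_{k+t}.
\]
We write $\mathbf E_k:=(e_1,\ldots,e_H)\in\R^{dH}$ for this error trajectory.

\subsection{Trajectory samples}
The calibration sample is a list $S_N=(\mathbf E^1,\ldots,\mathbf E^N)$ of error
trajectories. Fresh trajectories are denoted by
$\mathbf E^{N+1},\mathbf E^{N+2},\ldots$

\begin{assumption}[Split calibration]\label{ass:iid}
The calibration rule is chosen before $S_N$ is used. Given the information on
which this choice is based, the trajectories $\mathbf E^1,\mathbf E^2,\ldots$
are independent with a common law $Q$.
\end{assumption}

All probabilities are conditional on that information. The law $Q$ is arbitrary.
Section~\ref{sec:tubes} uses only the measurable structure of $\R^{dH}$, so a
random tie-breaker, if present, can be treated as one more coordinate of the
trajectory.

\section{Collective Trajectory Tubes}\label{sec:tubes}

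\subsection{Calibrators and their boundaries}
Fix an integer $s$ with $1\le s\le N$. A calibrator assigns a tube
$\cE(T)\subseteq\R^{dH}$ to every list $T=(\mathbf e^1,\ldots,\mathbf e^n)$ with
$n\ge s$. A boundary map assigns to $T$ a set
$\cB(T)\subseteq[n]:=\{1,\ldots,n\}$. The maps
$(T,\mathbf e)\mapsto\one\{\mathbf e\in\cE(T)\}$ and $T\mapsto\cB(T)$ are taken
to be measurable. For $I\subseteq[n]$, let $T_I$ be the sublist indexed by $I$,
in its original order. The \emph{risk} and the \emph{observed boundary size} are
\[
  V_N:=1-Q(\cE(S_N)),\qquad \kappa:=|\cB(S_N)|,
\]
and we call $1-V_N$ the \emph{coverage}. The following conditions are those of
\cite{CTMPC}, with one letter $s$ for both the exact size and the upper bound.

\begin{definition}[Boundary complexity]\label{def:boundary}
A calibrator has \emph{boundary complexity at most $s$} if it has a boundary map
such that, for every $n\ge s$, for $Q^n$-almost every $T$, and for every
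$I\subseteq[n]$ with $|I|\ge s$, we have:
\begin{enumerate}
\item Boundary equivalence: $\cE(T_I)$ contains all $\mathbf e^j$ with
$j\notin I$ if and only if $\cB(T)\subseteq I$.
\item Projectivity: if $\cB(T)\subseteq I$, then $\cB(T_I)$, written in the
original indices, equals $\cB(T)$.
\item Bounded size: $|\cB(T)|\le s$.
\end{enumerate}
It is \emph{proper of size $s$} if item 3) holds with equality.
\end{definition}

For $\eps\in[0,1]$ and $\beta\in(0,1)$, let
\begin{align*}
  B_{N,s}(\eps)&:=\sum_{j=0}^{s-1}\binom Nj\eps^j(1-\eps)^{N-j},\\
  \eps_{N,s}(\beta)&:=\min\{\eps\in[0,1]:B_{N,s}(\eps)\le\beta\}.
\end{align*}
The minimum exists because $B_{N,s}$ is continuous and vanishes at $1$. The
function $B_{N,s}$ is the upper tail of $\mathrm{Beta}(s,N-s+1)$, since its
derivative telescopes to $-s\binom Ns\eps^{s-1}(1-\eps)^{N-s}$.

\subsection{A correction factor for small boundaries}
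Let $U_1,\ldots,U_N$ be independent and uniform on $(0,1)$, and independent of
the trajectories. For $b=0,\ldots,s$, define
\begin{equation}
\begin{split}
  Z_b:={}&\text{the $(N-s+1)$-st smallest of}\\
        &U_1,\ldots,U_{N-b},1.
\end{split}
\label{eq:Z}
\end{equation}
Thus $0\le Z_b\le1$ and $Z_s=1$. Moreover, $Z_0$ is the $s$-th largest of
$U_1,\ldots,U_N$. It is below $1-\eps$ exactly when fewer than $s$ of these
variables lie in $[1-\eps,1]$, so
\begin{equation}
  \Pp\{Z_0<1-\eps\}=B_{N,s}(\eps).
  \label{eq:Ztail}
\end{equation}

\subsection{The finite-sample certificate}

\begin{theorem}[Collective tube risk certificate]\label{thm:main}
Let Assumption~\ref{ass:iid} hold, let $1\le s\le N$, and let the calibrator
have boundary complexity at most $s$. Then
\begin{equation}
  (1-V_N)\,Z_\kappa\ \text{ has the same law as }\ Z_0.
  \label{eq:identity}
\end{equation}
In particular:

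\emph{(i)} If the calibrator is proper of size $s$, then
$V_N\sim\mathrm{Beta}(s,N-s+1)$, that is, $\Pp\{V_N>\eps\}=B_{N,s}(\eps)$ for
all $\eps\in[0,1]$.

\emph{(ii)} In general, $\Pp\{V_N>\eps\}\le B_{N,s}(\eps)$ for all
$\eps\in[0,1]$.

In both cases, the event $\cG_N(\beta):=\{V_N\le\eps_{N,s}(\beta)\}$ has
probability at least $1-\beta$.
\end{theorem}

\begin{proof}
Fix an integer $M\ge1$, and put $n=N+M$ and
$T=(\mathbf E^1,\ldots,\mathbf E^n)$. Call an $N$-element set $I\subseteq[n]$
\emph{successful} if $\cE(T_I)$ contains the $M$ omitted trajectories. By
boundary equivalence, there are exactly $\binom{n-|\cB(T)|}{M}\ge1$ successful
sets. By projectivity, each of them has $|\cB(T_I)|=|\cB(T)|$. Hence, almost
surely,
\[
  \sum_{|I|=N}\frac{\one\{I\text{ is successful}\}}
  {\binom{n-|\cB(T_I)|}{M}}=1.
\]
For each of the $\binom nM$ sets $I$, the list $T_I$ has the law of $S_N$, and
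given $T_I$ the probability of success is $Q(\cE(T_I))^M$. Taking expectations,
we get
\begin{equation}
  \Ee\left[\frac{(1-V_N)^M}{\binom{n-\kappa}{M}}\right]=\frac1{\binom nM}.
  \label{eq:count1}
\end{equation}

Next, $\Ee[Z_b^M]$ is the probability that $M$ new independent uniform variables
all fall below $Z_b$. Pool them with $U_1,\ldots,U_{N-b}$. By \eqref{eq:Z}, the
event says that at most $N-s$ old values lie below the largest new one, that is,
that all new values have rank at most $n-s$ in the pool. Their ranks form a
uniformly random $M$-element subset of $[n-b]$, so
\begin{equation}
  \Ee[Z_b^M]=\frac{\binom{n-s}{M}}{\binom{n-b}{M}},\qquad 0\le b\le s.
  \label{eq:count2}
\end{equation}

Conditioning on $S_N$ and using \eqref{eq:count2} and \eqref{eq:count1} gives
\begin{align*}
  \Ee\big[\big((1-V_N)Z_\kappa\big)^M\big]
  &=\Ee\left[(1-V_N)^M\frac{\binom{n-s}{M}}{\binom{n-\kappa}{M}}\right]\\
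  &=\frac{\binom{n-s}{M}}{\binom nM}=\Ee[Z_0^M].
\end{align*}
Two laws on $[0,1]$ with the same moments coincide, because polynomials are
dense in $C[0,1]$. This proves \eqref{eq:identity}.

In case (i), $Z_\kappa=Z_s=1$ almost surely, and \eqref{eq:Ztail} is the claim.
In case (ii), $Z_\kappa\le1$ gives
\[
  \Pp\{V_N>\eps\}\le\Pp\{(1-V_N)Z_\kappa<1-\eps\}=B_{N,s}(\eps).
\]
The last statement is the case $\eps=\eps_{N,s}(\beta)$.
\end{proof}

\begin{remark}[Role of the factor]
Inserting $\kappa\le s$ directly into \eqref{eq:count1} gives only
$\Ee[(1-V_N)^M]\ge\Ee[Z_0^M]$, and moment inequalities of this kind do not order
tails. For $N=s=1$, the variable $Z_0$ is uniform. A fair $\{0,1\}$-valued
variable has all its moments at least as large as those of $Z_0$, yet it is more
likely than $Z_0$ to be below $1/4$. The factor $Z_\kappa$ turns all the moment
inequalities into equalities at once, and the only inequality left,
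$Z_\kappa\le1$, is pointwise.
\end{remark}

\begin{remark}[An example with random boundary size]
The following example from \cite[Sec.~5.3]{Exact2026} allows a direct check of
\eqref{eq:identity}. Each trajectory has two independent uniform scores, and the
tube accepts it if neither score exceeds the corresponding sample maximum. The
boundary is the set of maximizers, so we take $s=2\le N$. The coverage is the
product of the two maxima. It is independent of $\kappa$ and has $M$-th moment
$N^2/n^2$, where $n=N+M$. Since $\Pp\{\kappa=1\}=1/N$, the $M$-th moment of
$(1-V_N)Z_\kappa$ is
\[
  \frac{N^2}{n^2}\left(\frac1N\cdot\frac{N-1}{n-1}+\frac{N-1}{N}\right)
  =\frac{N(N-1)}{n(n-1)},
\]
which equals $\Ee[Z_0^M]$.
\end{remark}

\section{Safety and Recursive Feasibility}\label{sec:rf}

We now pass from the certificate to the controller, following \cite{CTMPC} and
the constraint-tightening argument of \cite{Chisci2001}. Put $\cS_0=\{0\}$ and,
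for $1\le t\le H$, let $\cS_t$ contain the projection of $\cE(S_N)$ on the
$t$-th error. Write $\oplus$ for the Minkowski sum and
$\cX\ominus\cS:=\{z:z+\cS\subseteq\cX\}$. Given a terminal set $\cX_f$, a plan
\eqref{eq:plan} is \emph{feasible} if $z_H\in\cX_f$ and
\begin{equation}
  z_t\in\cX\ominus\cS_t,\quad v_t\in\cU\ominus K\cS_t,\qquad 0\le t<H.
  \label{eq:feasible}
\end{equation}
At each update, CT-MPC selects a feasible plan and applies $u_k=v_0$. The cost
used for the selection plays no role here.

\begin{assumption}[Shift and terminal inclusions]\label{ass:shift}
We have $A_K^j\cS_1\oplus\cS_j\subseteq\cS_{j+1}$ for $0\le j\le H-2$. Moreover,
with $\cD:=\cX_f\oplus A_K^{H-1}\cS_1$ and some gain $K_f$,
\begin{align*}
  \cX_f\oplus\cS_H&\subseteq\cX, & \cD&\subseteq\cX\ominus\cS_{H-1},\\
  (A+BK_f)\cD&\subseteq\cX_f, & K_f\cD&\subseteq\cU\ominus K\cS_{H-1}.
\end{align*}
\end{assumption}

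Say that an update $k$ at which a feasible plan is selected \emph{fails} if
$z_t+e_t\notin\cX$ for some $1\le t\le H$, or $v_t+Ke_t\notin\cU$ for some
$0\le t<H$, or no feasible plan exists at time $k+1$. Let $\cF_k$ denote the
closed-loop history available at update $k$.

\begin{corollary}[Control guarantees of \cite{CTMPC}]\label{cor:mpc}
Under Assumption~\ref{ass:shift}, update $k$ can fail only if
$\mathbf E_k\notin\cE(S_N)$. Suppose also that the hypotheses of
Theorem~\ref{thm:main} hold, that a feasible plan exists at time $0$, and that,
on $\cG_N(\beta)$ and at every update with a feasible plan,
\begin{equation}
  \Pp\{\mathbf E_k\notin\cE(S_N)\mid\cF_k,S_N\}\le\eps_{N,s}(\beta).
  \label{eq:update}
\end{equation}
Then, with probability at least $1-\beta$ over $S_N$, each such update fails
with conditional probability at most $\eps_{N,s}(\beta)$, and the probability
given $S_N$ of a failure in the first $L$ updates is at most
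$L\eps_{N,s}(\beta)$.
\end{corollary}

\begin{proof}
Let $\mathbf E_k\in\cE(S_N)$, so that $e_t\in\cS_t$ for all $t$. The state and
input constraints follow from \eqref{eq:feasible} and
$\cX_f\oplus\cS_H\subseteq\cX$. For the next update, set
\begin{align*}
  \tilde z_j&=z_{j+1}+A_K^je_1, && 0\le j\le H-1,\\
  \tilde v_j&=v_{j+1}+KA_K^je_1, && 0\le j\le H-2,
\end{align*}
with $\tilde v_{H-1}=K_f\tilde z_{H-1}$ and $\tilde z_H=(A+BK_f)\tilde z_{H-1}$.
By linearity, this is a plan starting at $z_1+e_1=x_{k+1}$. For $j\le H-2$, the
shift inclusions give
\begin{align*}
  \tilde z_j+\cS_j&\subseteq z_{j+1}+\cS_{j+1}\subseteq\cX,\\
  \tilde v_j+K\cS_j&\subseteq v_{j+1}+K\cS_{j+1}\subseteq\cU.
\end{align*}
The constraints on $\tilde z_{H-1}$, $\tilde v_{H-1}$ and $\tilde z_H$ hold
because $\tilde z_{H-1}\in\cD$. Thus the update does not fail. On
$\cG_N(\beta)$, the probability bounds follow from \eqref{eq:update} and a union
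bound over the updates. Theorem~\ref{thm:main} gives
$\Pp\{\cG_N(\beta)\}\ge1-\beta$.
\end{proof}

Condition \eqref{eq:update} holds if $\mathbf E_k$ has law $Q$ given $\cF_k$ and
$S_N$, since its left side is then $V_N$. Otherwise it is an additional
hypothesis, as in the finite-deployment result of \cite{CTMPC}.

\section{Rescaling Versus Boundary Padding}\label{sec:compare}

\subsection{Steps that are no longer needed}
For $n>s$, boundary equivalence with $I=[n]\setminus\{i\}$ shows that, almost
surely, $i\in\cB(T)$ if and only if $\mathbf e^i\notin\cE(T_I)$. The calibrator
therefore determines its boundary, and the boundary cannot be enlarged while the
tube is left unchanged. This is why the padding proof of \cite{Exact2026} has to
define a new boundary and a new tube on marked lists of every length. It must
then establish both directions of boundary equivalence, as well as projectivity,
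for the new rule. Only then can part~(i), proved beforehand, be applied and the
two risks compared.

The proof of Theorem~\ref{thm:main} needs neither this construction nor its
verification. Each axiom is used once, for the given calibrator, and part~(i) is
not an intermediate step. The two counts take the place of steps already present
in the fixed-size proof: \eqref{eq:count1} replaces its count of subsets, and
\eqref{eq:count2} replaces its evaluation of beta moments.

The two approaches are nevertheless related. Suppose that the boundary is padded
with the $s-\kappa$ other trajectories having the largest uniform marks, and
that an accepted trajectory must also have a mark below all of these. The
coverage of the padded tube then has the law of $(1-V_N)Z_\kappa$. Thus
\eqref{eq:identity} can also be obtained from padding, once the axioms have been
verified for the padded rule. Our calculation shows that this one random factor
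is all that the proof requires of the construction.

\subsection{Exact slack in the certificate}
Since the proof contains a single inequality, its loss can be computed. We use
the convention $B_{m,0}\equiv0$.

\begin{corollary}[Slack of the tail bound]\label{cor:slack}
Under the hypotheses of Theorem~\ref{thm:main}, for $0\le\eps<1$,
\begin{multline*}
  B_{N,s}(\eps)-\Pp\{V_N>\eps\}\\
  =\int_{\{V_N\le\eps\}}
  B_{N-\kappa,\,s-\kappa}\!\left(\frac{\eps-V_N}{1-V_N}\right)d\Pp .
\end{multline*}
Hence the bound in Theorem~\ref{thm:main}(ii) is an equality at $\eps$ if and
only if $\Pp\{V_N\le\eps,\ \kappa<s\}=0$.
\end{corollary}

\begin{proof}
By \eqref{eq:identity} and \eqref{eq:Ztail}, the left side is the probability
that $V_N\le\eps$ and $(1-V_N)Z_\kappa<1-\eps$. On $\{V_N\le\eps\}$, the second
condition reads $Z_\kappa<1-\delta$, where $\delta=(\eps-V_N)/(1-V_N)\in[0,1)$.
For $b<s$, the variable $Z_b$ is the $(s-b)$-th largest of $N-b$ uniform
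variables. For fixed $\delta\in[0,1)$ we therefore have
$\Pp\{Z_b<1-\delta\}=B_{N-b,s-b}(\delta)>0$, as in \eqref{eq:Ztail}. For $b=s$
this probability is zero. Conditioning on $S_N$ proves both claims.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
For i.i.d.\ trajectories and a calibrator with boundary complexity at most $s$,
where $1\le s\le N$, the coverage of the tube becomes an exact beta variable
after multiplication by one uniform order statistic. This identity follows from
two counts, and it yields both parts of the collective tube risk certificate
together with the slack in the bound. The argument depends on every sample
having a single boundary, which is what makes the first count exact. This
hypothesis cannot simply be dropped: for $s\ge2$, the bound $B_{N,s}$ can fail
when a sample may have several minimal boundaries of size at most $s$
\cite{Found2026}.

\end{document}
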